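# Clustering Motion of Any Degree

Claude

*Autonomous unpublished manuscript*

> "If you knew Time as well as I do," said the Hatter, "you wouldn't talk about wasting *it*. It's *him*."
>
> Alice's Adventures in Wonderland, *Lewis Carroll*

**Abstract.** Consider any number of points moving in $\mathbb R^d$ along polynomial trajectories of degree $\mu$. Har-Peled showed that a clustering that never changes needs $k^{\mu+1}$ clusters to compete with the optimal $k$-center clustering, and he constructed coresets of size $O((k/\varepsilon^d)^{\mu+1})$. We remove the degree from the exponent. There is an absolute constant $c$ such that some subset of $O((k/\varepsilon^d)^c)$ points is an $\varepsilon$-coreset at all times. Moreover, time can be cut into $O((k/\varepsilon^d)^c)$ intervals, on each of which a fixed partition into only $k$ clusters is $(1+\varepsilon)$-optimal. The degree affects only the constant factors. The proof uses a new bound on approximate tangencies between polynomial curves that is independent of their scale. We also show that the coreset exponent is at least $3/2$, even for linear motion on a line.

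## 1. Introduction

A clustering of moving points deteriorates and has to be recomputed. This paper studies how often that is necessary, and how many of the points one must remember in order to do it.

**Moving Points.** A *moving point* is a map $p:\mathbb R\to\mathbb R^d$ whose coordinates are polynomials of degree at most $\mu$, where $\mu\ge1$. For a set $P$ of $n$ moving points, let $P[t]$ be their positions at time $t$. Let $r_{\rm opt}(P[t],k)$ be the smallest radius for which $k$ balls cover $P[t]$. A partition of $P$ is *$\alpha$-competitive* at time $t$ if each part fits in a ball of radius $\alpha\, r_{\rm opt}(P[t],k)$. A subset $Q\subseteq P$ is an *$\varepsilon$-coreset* if, for every $t$, any $k$ balls that cover $Q[t]$ also cover $P[t]$ once their radii are increased by $\varepsilon r_{\rm opt}(P[t],k)$. Implicit constant factors may depend on $\mu$ and $d$, but exponents written as $O(1)$ are absolute.

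**Static Clustering.** The kinetic data structures for $k$-center clustering in [GGN] and [FM] process a number of events that grows with $n$. The coresets of Feldman et al. [FGK+] change as the points move.

Har-Peled [H] avoided updates altogether. He found a fixed partition into $k^{\mu+1}$ clusters that is $O(1)$-competitive at all times, and showed that this many clusters can be necessary. Taking one point from each cluster of a finer partition, he obtained $\varepsilon$-coresets of size $O((k/\varepsilon^d)^{\mu+1})$. Clustering such a coreset kinetically gives $k$ clusters and a number of events that is independent of $n$, with an exponent proportional to $\mu$. To our knowledge, no bounds independent of $n$ have improved on this dependence.

The lower bound in [H] concerns only partitions that never change. It leaves open whether coresets, and the number of reclusterings, must also pay a factor of $k$ for each degree of motion. The usual arguments, which use only that each comparison of distances changes its outcome $O(1)$ times, cannot settle this. They apply equally to the rational trajectories $p_i(t)=1/(1+100(t-i)^2)$, and for those a coreset must contain all $n$ points, even when $k=1$.

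**Our Results.** We show that the exponent does not depend on the degree. Every set of moving points has an $\varepsilon$-coreset of size $O((k/\varepsilon^d)^c)$ (Theorem 6.2). It also has a $(1+\varepsilon)$-competitive partition into $k$ clusters that changes only $O((k/\varepsilon^d)^c)$ times (Theorem 6.3). Our proof gives $c\le517$. We have not optimized this value, and for small degrees the bounds derived from [H] remain better.

The idea is as follows. If many reclusterings are needed, then there are many disjoint time windows, each with its own large set of points that pairwise separate during that window. We show that a large part of one such set is already separated in two snapshots. This is impossible, since two snapshots distinguish only $O(k^2)$ points. A pair that is far apart in one window may be close at another time, so we must control the loss of distance. This loss is governed by the number of nearby roots of their difference at each scale, as we explain in Section 2.

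In Section 3 we show that clusters of many roots are rare. Exact tangencies were counted by Ellenberg, Solymosi and Zahl [ESZ] and by Zahl [Z1], by lifting curves to the space of their derivatives. Zahl [Z2] combined this lifting with polynomial partitioning to count approximate tangencies at resolution $\delta$, losing a factor $\delta^{-\eta}$. Our inputs have unbounded spread, so we cannot afford that factor. We keep his lifting and his induction over cells, and treat the zero set of the partitioning polynomial by a new argument that involves no scale.

In Section 4 we select a good scale at which to leave a window. Section 5 finds the two snapshots. Section 6 derives the main theorems, with consequences for dynamic point sets and for $k$-median and $k$-means clustering. Lower bounds appear in Section 7, and open questions in Section 8.

## 2. Polynomials at a Given Scale

Let $f$ be a polynomial of degree at most $\mu$ with coefficients in $\mathbb R^d$, and write $c_l(f,t)=f^{(l)}(t)/l!$. For $\delta>0$, put
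$$\|f\|^{\le m}_{t,\delta}=\max_{0\le l\le m}|c_l(f,t)|\,\delta^l,\qquad \|f\|_{t,\delta}=\|f\|^{\le\mu}_{t,\delta}.$$
By Taylor's formula, if $|t'-t|\le\delta$, then
$$|f(t')|\le(\mu+1)\|f\|_{t,\delta}\quad\text{and}\quad\|f\|_{t',\delta}=\Theta(\|f\|_{t,\delta}).\tag{1}$$

**Definition 2.1.** The polynomial $f$ has *order at most $m$* at $(t,\delta)$ if $\|f\|^{\le m}_{t,\delta}\ge\kappa\|f\|_{t,\delta}$. If this fails for $f=p-q$, then $p$ and $q$ are *$m$-tangent* at $(t,\delta)$.

Here $\kappa\in(0,1)$ is a constant, small enough for Lemma 2.3 and Theorem 3.2. Both statements remain true when $\kappa$ is decreased.

**Lemma 2.2.** *If $f$ has order at most $m$ at $(t,\delta)$ and $0<\theta\le1$, then $f$ has order at most $m$ at $(t,\theta\delta)$, and $\|f\|_{t,\theta\delta}\ge\kappa\theta^m\|f\|_{t,\delta}$.*

*Proof.* At scale $\theta\delta$, some term of index at most $m$ is at least $\kappa\theta^m\|f\|_{t,\delta}$. Every term of larger index is at most $\theta^m\|f\|_{t,\delta}$. □

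Given a base time $t$, the *profile* of $f\ne0$ is the nondecreasing convex function
$$\phi_f(x)=\log\|f\|_{t,e^x}=\max_l\big(\log|c_l(f,t)|+lx\big).$$
An index $l$ is *active* at $x$ if its term is at least $\phi_f(x)-\lambda$, where $\lambda$ is a large constant. The *width* of $f$ at $x$ is the difference between the largest and the smallest active index. Let $K=2560$.

**Lemma 2.3.** *For suitable $\lambda$ and $\kappa$, if $f$ has width $m$ at $x$ and $e^x/K\le|t'-t|\le e^x$, then $f$ has order at most $m$ at $(t',e^x)$.*

*Proof.* Normalize so that $t=0$, $x=0$ and $\|f\|_{0,1}=1$. Let $f_0$ be the sum of the active terms. It is a monomial times a polynomial of degree $m$, so it has no zero of multiplicity $m+1$ at $t'\neq0$. Since $\|f_0\|_{0,1}=1$ and $1/K\le|t'|\le1$, compactness gives $\|f_0\|^{\le m}_{t',1}\ge c_0$, for a constant $c_0>0$ independent of $\lambda$. The inactive terms change this quantity by $O(e^{-\lambda})$, which is at most $c_0/2$ for large $\lambda$. Finally, $\|f\|_{t',1}=O(1)$. □

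## 3. Counting Approximate Tangencies

Fix $0\le m<\mu$. For a real polynomial $p$, let $Jp(s)=(p(s),p'(s),\dots,p^{(m)}(s))$. Let $D(t,\delta)$ be the open disk in the complex plane with center $t$ and radius $\delta$.

Consider a nonzero real polynomial $Q(s,y)$, where $y\in\mathbb R^{m+1}$. A disk is *quiet* for $p$ if, for every multi-index $\alpha$ (including $0$), the polynomial $(\partial_y^\alpha Q)(s,Jp(s))$ either vanishes identically or has no zero in the disk.

**Lemma 3.1.** *For every $E$, the following holds if $\kappa$ is small enough. Let $Q\ne0$ have degree at most $E$. Suppose that the real polynomials $p,q$ are $m$-tangent at $(t,\delta)$, and that $D(t,\delta)$ is quiet for both. Then $Q$ has no zero on the segment joining $(t,Jp(t))$ to $(t,Jq(t))$.*

*Proof.* Otherwise, there is a sequence of counterexamples with $\kappa\to0$. Let $f=q-p$. The statement is invariant under affine changes of time and scalings of the values, with the corresponding rescaling of the coordinates of $y$. We may therefore assume that $t=0$, $\delta=\kappa^{-1/(2\mu)}$ and $\|f\|_{0,1}=1$. Then
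$$\|f\|^{\le m}_{0,1}\le\|f\|^{\le m}_{0,\delta}<\kappa\delta^\mu=\sqrt\kappa .$$
Along a subsequence, $f$ converges to a polynomial $f_0\ne0$ with $Jf_0(0)=0$. In particular, $\deg f_0>m$.

Expand
$$Q(s,Jp(s)+y)=\sum_\alpha a_\alpha(s)y^\alpha,\qquad Q(s,Jq(s)+y)=\sum_\alpha b_\alpha(s)y^\alpha .$$
Each $a_\alpha$ has bounded degree, and either is zero or has no root of modulus less than $\delta$. Since $\delta\to\infty$, we get $a_\alpha(s)=(1+o(1))a_\alpha(0)$ for every fixed $s$. The same holds for $b_\alpha$.

Scale $Q$ so that $\max_\alpha|a_\alpha(0)|=1$. Along a further subsequence, the first expansion converges, for every $s$, to the same polynomial $Q_0(y)\ne0$. The second expansion is the first one evaluated at $y+Jf(s)$, so it converges to $Q_0(y+Jf_0(s))$. Its limit is also independent of $s$. Hence
$$Q_0(y+Jf_0(s))=Q_0(y)\qquad\text{for all }s\text{ and }y .$$
A polynomial that has a vector as a period is constant along that vector. The vectors $Jf_0(s)$ span $\mathbb R^{m+1}$, because $f_0,f_0',\dots,f_0^{(m)}$ are nonzero and have distinct degrees. Thus $Q_0$ is a nonzero constant.

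Now $Q(0,Jp(0)+y)$ converges to this constant uniformly on bounded sets, and $Jf(0)\to0$. So eventually $Q$ has no zero on the segment, a contradiction. □

We use the polynomial partitioning theorem of Guth and Katz [GK]. For any $I$ points in $\mathbb R^D$ and any integer $E\ge1$, there is a polynomial $Q\ne0$ of degree at most $E$ such that every connected component, or *cell*, of $\{Q\ne0\}$ contains at most $C_DI/E^D$ of the points.

**Theorem 3.2.** *Let $\eta>0$ and $0<\theta\le1$, and let $\kappa$ be small enough in terms of $\mu,d,\eta,\theta$. Let $G$ be a set of $M$ moving points. Consider finitely many pairs $(t_j,\delta_j)$, with distinct $t_j$, such that no complex number lies in more than $\omega$ of the disks $D(t_j,\theta\delta_j)$. For each $j$, let $\mathcal M_j$ be a set of disjoint pairs of $G$ that are $m$-tangent at $(t_j,\delta_j)$. Then*
$$\sum_j|\mathcal M_j|=O_\eta\big(\omega M^{1+1/(m+1)+\eta}\big).$$

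*Proof.* An $m$-tangent pair is $m$-tangent at $(t_j,\theta\delta_j)$ in one of the $d$ coordinates, with $\kappa\sqrt d\,\theta^{-\mu}$ in place of $\kappa$. So we may assume that $d=\theta=1$, allowing repetitions in $G$. Tangency is an open condition. After perturbing the constant terms, the values $p(t_j)$, for $p\in G$, are therefore distinct for each $j$.

Call each pair of each $\mathcal M_j$ an *event*, and let $I$ be the number of events. Fix $\tau$ with $1/(m+2)<\tau<1$, and choose $E$ such that
$$(E\mu+1)\big(C_{m+2}/E^{m+2}\big)^\tau\le\tfrac12 .$$
We prove, by induction on $I$, that $I\le CM\omega^{1-\tau}I^\tau$ for a constant $C\ge1$. Taking $\tau$ close to $1/(m+2)$ then gives the theorem.

The claim is trivial for $I\le\omega$, so let $I>\omega$. Represent an event $\{p,q\}\in\mathcal M_j$ by the point $(t_j,Jp(t_j))\in\mathbb R^{m+2}$, and partition these $I$ points by a polynomial $Q$ of degree at most $E$. For each $p$, all but $O_E(\omega)$ of the disks are quiet, and $p$ takes part in at most one event per disk. Hence all but $O_E(\omega M)\le\frac12CM\omega^{1-\tau}I^\tau$ events have a disk that is quiet for both members. By Lemma 3.1, the two points $(t_j,Jp(t_j))$ and $(t_j,Jq(t_j))$ of such an event lie in a common cell.

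Let a cell $\Omega$ receive $I_\Omega$ of these events, involving $M_\Omega$ polynomials. Then $I_\Omega\le C_{m+2}I/E^{m+2}<I$. The curve $s\mapsto(s,Jp(s))$ meets at most $E\mu+1$ cells, so $\sum M_\Omega\le(E\mu+1)M$. By induction,
$$\sum_\Omega I_\Omega\le C\omega^{1-\tau}\sum_\Omega M_\Omega I_\Omega^\tau\le\tfrac12CM\omega^{1-\tau}I^\tau .$$
Adding the two contributions proves the claim. □

## 4. Choosing a Good Scale

Put
$$g=100\mu,\qquad h=102g,\qquad\sigma(s)=\lfloor g/s\rfloor .$$
In this section we fix a base time for profiles, real numbers $x_0\le x_1\le\dots\le x_h$, and a real number $\rho$. A *level* is an integer $v$ with $g\le v<101g$.

For a level $v$ and an integer $m\ge0$, let $R_{v,m}$ be the continuous piecewise linear function on $[x_0,\infty)$ that has

- the value $\rho$ at $x_0$,
- slope $\min(m,\sigma(v+1-u))$ on $[x_{u-1},x_u]$, for $1\le u\le v$, and
- slope $m$ on $[x_v,\infty)$.

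It is nondecreasing in $m$, and $R_{v,0}\equiv\rho$. In Section 5, its slopes will bound the rate at which the logarithm of a distance drops as we zoom in on a typical time.

**Definition 4.1.** A *probe* at level $v$ is a pair $(\xi,A)$, with $\xi\ge x_v$ and $A\in\{0,\dots,\mu\}$, such that $\xi\le x_{v+\sigma(A)}$ if $A\ge1$. Let $m$ be the minimum of $A$ and the width of $f$ at $\xi$. We say that $f$ *passes* the probe if
$$\phi_f(x)\ge R_{v,m}(x)-\lambda\qquad\text{for all }x\ge x_v .$$

Split the positive integers into consecutive *classes* $[a,b]$. The class that starts at $a$ has size $w=b-a+1$, where $w=1$ if $a<10^4$ and $w=\lfloor a/3\rfloor$ otherwise. We use only the classes with $a\le\mu$. Beyond $10^4$, consecutive values of $a$ have ratio at least $1.33$. Summing over classes therefore gives
$$\sum\frac1a\le10,\qquad\sum_{w>1}\frac1{\sqrt a}\le0.08.\tag2$$
That these sums are bounded independently of $\mu$ is the reason for our absolute exponent.

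**Lemma 4.2.** *Let $[a,b]$ be a class, let $z=\sigma(a)$, and let $v,v'$ be levels with $v'\ge v+4z$. Let $x_v\le\xi\le x_{v+z}$, let $\xi'\ge x_{v'}$, and put $X=\xi'-\xi$. Then:*

(i) $R_{v',b}(\xi')\le R_{v,a-1}(\xi)+bX$.

(ii) *If $w>1$, then $R_{v',b}(\xi')\le R_{v,a-1}(\xi)+aX$ or $R_{v,b}(\xi)+wX\le R_{v',a-1}(\xi')$.*

*Proof.* Note that $\sigma(s)\ge a$ exactly when $s\le z$. To the left of $x_{v-z}$, the functions $R_{v,a-1}$ and $R_{v,b}$ thus coincide, and their slope is at least that of $R_{v',b}$. To the right of $x_{v-z}$, the slope of $R_{v,a-1}$ is $a-1$. To the left of $x_{v+z}$, the slope of $R_{v',b}$ is at most $\sigma(3z+1)\le(a-1)/2$, because $g<a(z+1)\le a(3z+1)/2$. With $L=\xi-x_{v-z}$, we obtain
$$R_{v',b}(\xi')\le R_{v,a-1}(\xi)-\tfrac{a-1}2L+bX .$$
This proves (i). If $w>1$ and $L\ge X$, it also proves the first alternative of (ii), since $3w\le a$.

Now let $L<X$. We have $R_{v,b}(\xi)-R_{v,a-1}(\xi)\le wL\le wX$. Similarly, $R_{v',b}(\xi')-R_{v',a-1}(\xi')\le w(\xi'-x_{v'-z})\le wX$. If the second alternative fails, these inequalities give $R_{v',b}(\xi')\le R_{v,a-1}(\xi)+3wX$, and the first alternative holds. □

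The random selection in the next proof, with probabilities that telescope over scales, is adapted from the Ramsey partitions of Mendel and Naor [MN].

**Lemma 4.3.** *Let $G$ be a set of $M\ge2$ moving points with $\phi_{p-q}(x_0)\ge\rho$ for all distinct $p,q\in G$. Then some level $v$ has the following property. For any two probes at level $v$, and any $G'\subseteq G$ with $|G'|\ge0.99M$, there is a set $H\subseteq G'$ of size $\Omega(\sqrt M)$ such that $p-q$ passes both probes for all distinct $p,q\in H$.*

*Proof.* Suppose that two probes and a set $G'_v$ are given at every level $v$. It suffices to find $H$ at one of the levels.

*Tests.* For a set $\mathcal J$ of indices, let $\phi^{\mathcal J}_f$ be the profile with the maximum restricted to $l\in\mathcal J$, and let
$${\rm Box}(\mathcal J,x,y)=\{f:\phi^{\mathcal J}_f(x)\le y\}.$$
A *test* is a pair of boxes $U\supseteq V$. At level $v$, every class $[a,b]$, with $z=\sigma(a)$, has a *steep* test:
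$$\mathcal J=\{l\ge b\},\quad U={\rm Box}(\mathcal J,x_v,R_{v,b}(x_v)),\quad V={\rm Box}(\mathcal J,x_{v+z},R_{v,a-1}(x_{v+z})).$$
If $w>1$, then for each of the two probes $(\xi,A)$ that has $A\ge a$, the class has two more tests, of the form
$$U={\rm Box}(\mathcal J,\xi,R_{v,b}(\xi)),\quad V={\rm Box}(\mathcal J,\xi,R_{v,a-1}(\xi)).$$
The *fast* test has $\mathcal J=\{l\ge a\}$, and the *slow* test has $\mathcal J=\{l\le w\}$.

Over all levels there are $O(1)$ boxes. We color $G$ with $O(1)$ colors so that, for each of these boxes $Z$ and all $p,q$ of the same color,
$$p-q\in2Z\ \Longrightarrow\ p-q\in e^{-\lambda-1}Z .\tag3$$
To do so, note that $Z$ is defined by inequalities $|c_l|\le\beta_l$, with $\beta_l>0$. For each of them, the color of $p$ records which cell of a fine grid on $(\mathbb R/5\mathbb Z)^d$ contains $c_l(p)/\beta_l$.

By (3), the relation $p-q\in Z$ is an equivalence relation on each color. Let $[p]_Z$ be the block containing $p$.

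*Costs.* The *cost* of a test $(U,V)$ for $p$ is $\log_M(|[p]_U|/|[p]_V|)$. Call a sequence of tests *nested* if $U_1\supseteq V_1\supseteq U_2\supseteq V_2\supseteq\cdots$. The costs of a nested sequence add up to at most $1$.

The *total cost* of $p$ at level $v$ is the sum of its costs for all the steep tests and for the cheaper test of each fast–slow pair. Fix $p$. We bound the average of its total cost over the $100g$ levels.

Fix a class, and split the levels by their residue modulo $4z$. Let $v<v'$ have the same residue. Apply Lemma 4.2(i) with $\xi=x_{v+z}$ and $\xi'=x_{v'}$. Since the terms in a steep test have slope at least $b$, the steep tests satisfy $U_{v'}\subseteq V_v$. Their average cost is thus at most $\gamma=4z/(100g)\le0.04/a$.

Next consider the first probe of each level, at those levels of one residue where the fast and slow tests exist. By Lemma 4.2(ii), for any two such levels $v<v'$, either the fast tests satisfy $U_{v'}\subseteq V_v$, or the slow tests satisfy $U_v\subseteq V_{v'}$.

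Keep only the levels at which both costs are at least $\theta>0$. Label each by the lengths of the longest chain of the first kind, and of the second kind, that ends at this level. Different levels get different labels, and both lengths are at most $1/\theta$. So at most $\theta^{-2}$ levels of each residue are kept. The average cost of the cheaper test is therefore at most
$$\int_0^\infty\min(1,\gamma\theta^{-2})\,d\theta=2\sqrt\gamma\le0.4/\sqrt a .$$
The same bound holds for the second probe.

By (2), the average total cost of $p$ is at most $0.4+2\cdot0.4\cdot0.08=0.464$. By Markov's inequality, its total cost is at most $1/2$ on at least 7% of the levels. Hence there is a level $v$ at which at least $0.06M$ points of $G'_v$ have total cost at most $1/2$. Among them, $\Omega(M)$ points have the same color and the same cheaper test in every fast–slow pair. Call these points *candidates*. Call these cheaper tests, together with the steep tests of level $v$, *chosen*.

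*Selection.* Independently for each chosen test $(U,V)$ and each $U$-block, pick one of the $V$-blocks inside it, with probability proportional to its size. Let $H$ consist of the candidates whose $V$-block is picked in every chosen test. A candidate belongs to $H$ with probability at least $M^{-1/2}$, so some outcome has $|H|=\Omega(\sqrt M)$. By (3), for every difference $f$ of two distinct points of $H$, and every chosen test,
$$f\in U\ \Longrightarrow\ f\in e^{-\lambda-1}V.\tag4$$

*Passing the probes.* Take such an $f$ and one of the probes $(\xi,A)$, and let $m$ be as in Definition 4.1. If $m=0$, then $f$ passes, since $\phi_f\ge\rho$ on $[x_0,\infty)$. So let $m\ge1$.

We claim that $\phi_f(\xi)\ge R_{v,b}(\xi)$ for every class $[a,b]$ with $a\le m$. For all these classes, $x_v\le\xi\le x_{v+z}$. If the claim fails, then the first class for which it fails satisfies
$$R_{v,a-1}(\xi)\le\phi_f(\xi)<R_{v,b}(\xi).$$
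Let $l^-$ and $l^+$ be the smallest and the largest active index at $\xi$, so that $l^+-l^-\ge a$.

Suppose that $l^+\ge b$, and consider the steep test. Its terms have slope at least $b$ and lie below $R_{v,b}$ at $\xi$, so $f\in U$. The term of index $l^+$ is at least $R_{v,a-1}-\lambda$ at $\xi$, and hence at $x_{v+z}$. This contradicts (4).

Otherwise $a\le l^+<b$, so $w>1$ and $l^-\le w$. The fast test and the slow test then each contain an active index. Both violate (4), and one of them is chosen. This proves the claim.

Now let $[a,b]$ be the class that contains $m$. Some index $l\ge m$ is active at $\xi$, so the claim gives $\phi_f\ge R_{v,m}-\lambda$ on $[\xi,\infty)$. For the range $[x_v,\xi]$, let the index $l$ attain $\phi_f(\xi)$. If $l\le b$, then its term is at least $R_{v,b}$ throughout this range. If $l>b$, then its term is at least $R_{v,b}$ at $x_{v+z}$, so (4) shows that $f\notin U$ for the steep test. In that case some term of slope at least $b$ exceeds $R_{v,b}$ on all of $[x_v,\infty)$. Since $R_{v,b}\ge R_{v,m}$, the polynomial $f$ passes. □

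## 5. Separating Points with Two Snapshots

In this section, $M$ is a sufficiently large integer and $r$ is an arbitrary positive function of time. We are given $T\ge M^{125}$ *windows* $W_1,\dots,W_T$. These are finite nonempty sets of times with pairwise disjoint convex hulls. Each window $W_i$ has a set $G_i$ of $M$ moving points, any two of which are at distance more than $r(t)$ at some time $t\in W_i$.

A set $H$ of moving points is *resolved* if there are two times $t',t''\in\bigcup_jW_j$ such that any two points of $H$ are at distance $\Omega(r(t))$ at one of the times $t\in\{t',t''\}$.

Let $t_i$ minimize $r$ on $W_i$, and let $\ell_i=\max W_i-\min W_i$. Let $N=CM^2$, for a large constant $C$. The window $W_i$ is *long* if at least $N$ of the times $t_j$ are within distance $\ell_i$ of $t_i$. Otherwise it is *short*.

**Lemma 5.1.** *If at least half of the windows are long, then some $G_i$ is resolved.*

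*Proof.* By double counting, some time $o$ satisfies $|o-t_i|\le\ell_i$ for at least $N/2$ windows. After translating and possibly reflecting the time axis, $o=0$ and at least $N/4-1$ of these windows lie in $(0,\infty)$. Keep only those. Each of them has $\min W_i\le\ell_i$, and so $\max W_i\ge2\min W_i$.

For $f=\sum c_lt^l$ and $t>0$, we have
$$|f(t)|\ge\tfrac12\max_l|c_l|t^l,\tag5$$
unless two nonzero terms are within a factor $2\mu$ of each other. The exceptional times lie in $O(1)$ intervals whose endpoints have bounded ratio, and these intervals meet $O(1)$ windows. Say that $G_i$ *spoils* a window if (5) fails in it for a difference of two points of $G_i$. Each $G_i$ spoils $O(M^2)$ windows.

For each $l\in\{0,\dots,\mu\}$, sort the windows by increasing value of $\min_{t\in W_j}r(t)/t^l$. If $C$ is large enough, then some window $W_i$ is preceded, in each of these orders, by more windows than $G_i$ spoils. So for each $l$ there is a time $s=s_l$, in an unspoiled window other than $W_i$, such that
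$$r(s)/s^l\le r(t)/t^l\qquad\text{for all }t\in W_i.\tag6$$
If $s$ lies to the right of $W_i$, then (6) remains true for all larger exponents. If it lies to the left, then (6) remains true for all smaller exponents. Let $l^*$ be the least $l$ for which $s_l$ lies to the right, or $\mu+1$ if there is none. Then, for every exponent, (6) holds for one of the times $s_{l^*-1}$ and $s_{l^*}$, ignoring either one if it is undefined.

Let $f$ be a difference of two distinct points of $G_i$. There are $t\in W_i$ and $l$ with $|c_l|t^l>r(t)/(\mu+1)$. By (5) and (6), $|f(s)|>r(s)/(2\mu+2)$ at one of our two times $s$. □

For short windows we use the metric Ramsey theorem [MN, Theorem 1.1]. For $0<\epsilon<1$, every metric space with $T'$ points has a subset of at least $(T')^{1-\epsilon}$ points that is equivalent to an ultrametric, with distortion at most $128/\epsilon$.

**Lemma 5.2.** *If at least half of the windows are short, then some $G_i$ has a resolved subset of size $\Omega(\sqrt M)$.*

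*Proof.* Let $B=M^{1.1/g}$, so that $NB^h=O(M^{114.2})$. Apply the metric Ramsey theorem, with $\epsilon=1/20$, to the times $t_i$ of the short windows. We obtain a set $Y$ of exactly $\lfloor NB^h\rfloor+1$ indices, and an ultrametric $\Delta$ on $Y$, such that
$$|t_i-t_j|\le\Delta(i,j)\le K|t_i-t_j|.$$

*Scales.* For $i\in Y$ and $0\le u\le h$, let $\delta_i(u)$ be the least radius for which the closed $\Delta$-ball around $i$ has more than $NB^u$ elements. The open ball of this radius has at most $NB^u$ elements. It follows that
$$\text{no point lies in more than }NB^u\text{ of the disks }D(t_j,\delta_j(u)/(2K)).\tag7$$
Indeed, if $j$ has the largest radius among the disks containing a given point, then the indices of all these disks are at $\Delta$-distance less than $\delta_j(u)$ from $j$.

For each $i\in Y$, apply Section 4 with base time $t_i$, with $x_u=\log\delta_i(u)$, and with $\rho=\log(r(t_i)/(\mu+1))$. Denote the resulting functions by $R^i_{v,m}$. Since $W_i$ is short, $\ell_i<\delta_i(0)$. By (1), the set $G_i$ satisfies the hypothesis of Lemma 4.3. Let $v(i)$ be the level that this lemma provides.

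Let $\Gamma_i$ be the closed $\Delta$-ball of radius $\delta_i(v(i)+1)$ around $i$. Define the integer $\bar v(i)$ by
$$NB^{\bar v(i)}<|\Gamma_i|\le NB^{\bar v(i)+1}.$$
Then $v(i)+1\le\bar v(i)\le h$. A constant fraction of the indices share the same pair $(v,\bar v)$. By double counting, there is a set $S$ of $\Omega(NB^{\bar v})$ such indices whose balls $\Gamma_i$ have a common element. For $i,j\in S$, this implies
$$\Delta(i,j)\le\max(\delta_i(v+1),\delta_j(v+1)).\tag8$$

*Typical pairs.* Put $m_u=\sigma(\bar v+2-u)$. An ordered pair $(i,j)\in S^2$ is *typical* if

(a) $\Delta(i,j)\ge\delta_i(v)$, and

(b) after at most $M/200$ points are deleted from $G_i$, every difference of two remaining points has order at most $m_u$ at $(t_j,\delta_j(u))$, for all $0\le u\le v+1$.

Fix $i$, and pick $j\in S$ uniformly at random. Condition (a) fails with probability at most $NB^v/|S|=O(1/B)$.

For (b), only the values of $u$ with $m_u<\mu$ matter. For such a value, $s=\bar v+2-u$ exceeds $100$, and $1/(m_u+1)<s/g$. For every $j\in S$, take a maximal set of disjoint pairs of $G_i$ that are $m_u$-tangent at $(t_j,\delta_j(u))$. Apply Theorem 3.2, using (7), with $\theta=1/(2K)$ and $\eta=0.05/\mu$. The expected number of pairs is
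$$O\big(NB^uM^{1+1.05s/g}/|S|\big)=O\big(M^{1+1.05s/g-1.1(s-2)/g}\big)=o(M).$$
Deleting the points of these pairs leaves no $m_u$-tangent pair. By Markov's inequality, $(i,j)$ is typical with probability $1-o(1)$ as $M\to\infty$.

*Three windows.* On $[\log\delta_j(v),\infty)$ we have $R^j_{v,m}(x)=y_m(j)+mx$, for some number $y_m(j)$. Sample a sequence of $2^{2^{\mu+1}}+1$ indices from $S$. For large $M$, with positive probability, every two of them form a typical pair in both orders. Apply the Erdős–Szekeres theorem $\mu+1$ times. This yields a subsequence $j',i,j''$ along which each of $y_0,\dots,y_\mu$ is monotone. Thus
$$\text{for every }m\le\mu,\text{ some }j\in\{j',j''\}\text{ has }y_m(j)\le y_m(i).\tag9$$

For each $j\in\{j',j''\}$ we define a probe $(\xi_j,A_j)$ for $i$ at level $v$, with $\xi_j=\log\Delta(i,j)$. By (a), $\xi_j\ge\log\delta_i(v)$.

If $\Delta(i,j)\le\delta_i(v+1)$, let $A_j=\mu$. This is a probe, since $\sigma(\mu)\ge1$.

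Otherwise, let $A_j=\min(\mu,m_{v+1})$. In this case (8) gives $\Delta(i,j)\le\delta_j(v+1)$. The closed ball of radius $\Delta(i,j)$ around $i$ is therefore contained in $\Gamma_j$, and has at most $NB^{\bar v+1}$ elements. If $A_j\ge1$, then $A_j\le\sigma(\bar v+1-v)$ implies $\bar v+1\le v+\sigma(A_j)$. Hence $\Delta(i,j)<\delta_i(v+\sigma(A_j))$, and again we have a probe.

Let $G'$ be what remains of $G_i$ after the deletions in (b) for $j'$ and $j''$. Lemma 4.3 gives a set $H\subseteq G'$, of size $\Omega(\sqrt M)$, whose differences pass both probes.

*The set $H$ is resolved.* Let $f$ be a difference of two distinct points of $H$. For $j\in\{j',j''\}$, let $m(j)$ be the minimum of $A_j$ and the width of $f$ at $\xi_j$. Then $f$ has order at most $m(j)$ at $(t_j,\Delta(i,j))$. The bound by the width is Lemma 2.3. The bound by $A_j$ is either trivial, or follows from (b) for $u=v+1$ and Lemma 2.2.

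Let $m=\max(m(j'),m(j''))$. Since $f$ passes both probes, $\phi_f\ge R^i_{v,m}-\lambda$ on all of $[\log\delta_i(v),\infty)$. Choose $j$ as in (9). The pair $(j,i)$ is typical, so $\Delta(i,j)\ge\delta_j(v)$. By (1),
$$\log\|f\|_{t_j,\Delta(i,j)}\ge\phi_f(\xi_j)-O(1)\ge R^j_{v,m}(\xi_j)-O(1).$$

We now zoom in on $t_j$, using Lemma 2.2. From scale $\Delta(i,j)$ to scale $\delta_j(v)$, the order of $f$ is at most $m$. From $\delta_j(u)$ to $\delta_j(u-1)$, for $u=v,\dots,1$, it is at most $\min(m,m_u)\le\min(m,\sigma(v+1-u))$. These bounds are the slopes of $R^j_{v,m}$, and there are $O(1)$ steps. Consequently,
$$\log\|f\|_{t_j,\delta_j(0)}\ge R^j_{v,m}(\log\delta_j(0))-O(1)=\log r(t_j)-O(1).$$
Finally, $m_0=0$, since $\bar v>g$. Thus $|f(t_j)|\ge\kappa\|f\|_{t_j,\delta_j(0)}=\Omega(r(t_j))$. □

**Theorem 5.3.** *In the setting of this section, suppose that all the sets $G_i$ are contained in a set $P$. Suppose also that $k$ balls of radius $r(t)$ cover $P[t]$, for every $t\in\bigcup_jW_j$. Then $M=O(k^4)$.*

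*Proof.* Lemmas 5.1 and 5.2 give a set $H\subseteq P$, of size $\Omega(\sqrt M)$, that is resolved by two times. At each of these times $t$, split $P$ into $O(k)$ parts whose diameter is a small enough multiple of $r(t)$. No two points of $H$ share a part at both times, so $|H|=O(k^2)$. □

## 6. Small Coresets and Few Reclusterings

Let $P$ be a set of $n$ moving points, let $0<\varepsilon\le1$, and put $\hat k=k/\varepsilon^d$. Intervals of time may be single points. For running times, we assume that roots of polynomials of degree $O(\mu)$ can be computed and compared in constant time.

Recall that the greedy algorithm of Gonzalez [G] returns a radius between $r_{\rm opt}$ and $2r_{\rm opt}$. This radius is the distance between two input points, and the pair is determined by comparisons of distances.

**Lemma 6.1.** *The time axis can be partitioned into $O(\hat k^{500})$ intervals with the following property. Each interval has a set of $O(\hat k^4)$ leaders in $P$, and every point of $P$ stays within distance $\varepsilon r_{\rm opt}(P[t],k)$ of one fixed leader throughout the interval. The intervals and leaders can be computed in $n^{O(1)}$ time.*

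*Proof.* Let $r(t)$ be $\varepsilon/2$ times the greedy radius of $P[t]$. Then $r(t)\le\varepsilon r_{\rm opt}(P[t],k)$, and $O(\hat k)$ balls of radius $r(t)$ cover $P[t]$. The *far graph* at time $t$ joins the pairs at distance more than $r(t)$.

Consider the nonzero polynomials of the form
$$|p(t)-q(t)|^2-\theta\,|p'(t)-q'(t)|^2,\tag{10}$$
where $p,q,p',q'\in P$ and $\theta\in\{1,\varepsilon^2/4\}$. Their roots cut the line into $O(n^4)$ *pieces*, which are points and open intervals. The far graph is constant on each piece. Pick one time from each piece. At these finitely many times, increase $r$ slightly, so that it is positive and no far graph changes.

Let $M$ be an integer that is a large constant multiple of $\hat k^4$. Scan the pieces from left to right. Maintain the union of their far graphs, and greedily maintain an inclusion-maximal clique in it. When the clique has at least $M$ points, close the current run of pieces and start afresh. The picked times of a closed run form a window, and $M$ points of its clique form the associated set $G_i$. By Theorem 5.3, fewer than $M^{125}$ runs are closed.

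Split each closed run into its last piece and the rest. Together with the final run, this gives $O(M^{125})$ intervals. For each of them, the union of the far graphs has a maximal clique with fewer than $M$ points. For a single piece, this holds because all cliques have size $O(\hat k)$, by packing. Take the points of this clique as leaders. By maximality, every other point is nonadjacent to some leader. □

Taking the union of all the sets of leaders gives the following.

**Theorem 6.2.** *Every finite set $P$ of points in $\mathbb R^d$ with degree of motion $\mu$ has an $\varepsilon$-coreset $Q$ of size $O((k/\varepsilon^d)^{504})$. In fact, at every time $t$, each point of $P[t]$ is within distance $\varepsilon r_{\rm opt}(P[t],k)$ of $Q[t]$.*

**Theorem 6.3.** *For every finite set $P$ of points in $\mathbb R^d$ with degree of motion $\mu$, the time axis can be partitioned into $O((k/\varepsilon^d)^{517})$ intervals, on each of which a fixed partition of $P$ into at most $k$ clusters is $(1+\varepsilon)$-competitive.*

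*Proof.* We may assume that $1/\varepsilon$ is an integer. Take an interval of Lemma 6.1, and let $Q$ be its set of leaders. Cut it at the roots of the nonzero polynomials (10), now for points of $Q$ and for $\theta\in\{0,\varepsilon,2\varepsilon,\dots,4\}$. This gives $O(\hat k^{16}/\varepsilon)$ pieces.

On a piece, the greedy radius $\gamma(t)$ of $Q[t]$ is the distance of a fixed pair. If it vanishes, then one partition of $Q$ has radius zero throughout the piece. So assume that it is positive, and write $\hat r(t)=r_{\rm opt}(Q[t],k)/\gamma(t)\in[1/2,1]$.

Let $s,t$ be two times in the piece, and let $\mathcal U$ be an optimal partition of $Q[s]$. For $p,q$ in the same cluster, the ratio $|p-q|^2/\gamma^2$ is at most $4$ at time $s$. It is therefore larger by at most $\varepsilon$ at time $t$. The squared radius of the smallest ball enclosing a finite set is the maximum of $\frac12\sum_{p,q}\pi_p\pi_q|p-q|^2$ over probability vectors $\pi$. Hence the largest cluster radius ${\rm r}(\mathcal U[t])$ satisfies
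$$\hat r(t)^2\le{\rm r}(\mathcal U[t])^2/\gamma(t)^2\le\hat r(s)^2+\varepsilon/2 .$$
Exchanging $s$ and $t$ gives $\hat r(s)^2\le\hat r(t)^2+\varepsilon/2$. It follows that ${\rm r}(\mathcal U[t])\le(1+2\varepsilon)r_{\rm opt}(Q[t],k)$.

Put each point of $P$ in the cluster of its leader. The resulting partition is $(1+3\varepsilon)$-competitive throughout the piece. Rescaling $\varepsilon$ completes the proof. □

The degree also disappears from the exponent of the dynamic data structure of [H, Theorem 5.5], which is based on a technique from [AH].

**Corollary 6.4.** *An $\varepsilon$-coreset of the size given in Theorem 6.2 can be maintained under insertions, deletions and changes of trajectory, in $(k(\varepsilon^{-1}\log n)^d)^{O(1)}$ time per operation. Here $n$ bounds the number of points.*

*Proof.* Store the points at the leaves of a balanced binary tree. At each node, store the set given by Theorem 6.2 for the union of its children's sets, with error $\varepsilon/(C\log n)$ for a large constant $C$. Since $r_{\rm opt}$ is monotone under inclusion, the errors add up to at most $\varepsilon/2$ at the root. Apply the theorem once more there, with error $\varepsilon/2$. An update recomputes $O(\log n)$ nodes by Lemma 6.1. □

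For $k$-median ($z=1$) and $k$-means ($z=2$) clustering, the size of sampled coresets is governed by the total sensitivity. For moving points, define the *sensitivity* of $p$ as the supremum of ${\rm dist}(p(t),X)^z/\sum_{q\in P}{\rm dist}(q(t),X)^z$, over all times $t$ and all sets $X$ of $k$ centers, with $0/0=0$. The peeling argument of Varadarajan and Xiao [VX] gives the following.

**Corollary 6.5.** *The sensitivities of $n\ge2$ moving points add up to $O(2^zk^{504}\log n)$.*

*Proof.* Repeatedly remove the set of Theorem 6.2, with $\varepsilon=1/2$, to obtain layers $Q_1,Q_2,\dots$. Let $p\in Q_i$. For any $t$ and $X$, each of $Q_1,\dots,Q_i$ has a point at distance at least ${\rm dist}(p(t),X)/2$ from $X$. So the sensitivity of $p$ is at most $2^z/i$. □

## 7. Lower Bounds

The exponent of $k$ in Theorem 6.3 cannot be less than $2$. Take $k+1$ points moving linearly on a line, in general position. Each of their $\binom{k+1}2$ collisions forces a different partition.

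For coresets, we use the configuration that Pohoata [P] constructed for the minimal distance problem, building on Hunter et al. [HPVZ]. We only read its lines as trajectories.

**Theorem 7.1.** *For every $\eta>0$ and all large $k$, there are $\Omega_\eta(k^{3/2-\eta})$ points moving linearly on a line such that every $\varepsilon$-coreset, for any $\varepsilon$, contains all of them.*

*Proof.* Fix a totally real number field $F\subset\mathbb R$ of degree $D\ge\max(2,1/\eta)$. Let $\mathcal O(s)$ be the set of algebraic integers of $F$ whose conjugates all have absolute value at most $s$. It has $\Theta_F(s^D)$ elements, and $\Theta_F(s^{D-1})$ of them have trace zero. Let $s$ be the largest integer with $|\mathcal O(4s^2)|\le k$. Let $P$ consist of the points
$$p_{x,y}(t)=y+2xt-x^2,\qquad x\in\mathcal O(s),\quad y\in\mathcal O(s^2),\quad{\rm Tr}\,y=0 .$$
Their number is $\Theta_F(s^{3D-2})=\Theta_F(k^{3/2-1/D})$.

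At a time $x\in\mathcal O(s)$, all the positions lie in $\mathcal O(4s^2)$, so $r_{\rm opt}(P[x],k)=0$. A coreset must therefore occupy every position that $P$ occupies at this time. If $p_{x',y'}(x)=p_{x,y}(x)$, then $y'-y=(x-x')^2$. The left side has trace zero, and a nonzero square in $F$ has positive trace. So $(x',y')=(x,y)$, and the coreset contains $p_{x,y}$. □

## 8. Conclusions

A factor of $k$ for each degree of motion is needed by a partition that never changes. We have shown that it is needed neither by coresets nor by the number of reclusterings.

Two quantitative questions remain. The best coreset exponent lies between $3/2$ and $504$, and we do not know it even for linear motion. Also, our constant factors come in part from compactness arguments, and we have not estimated them. It would be interesting to know whether the size of a coreset can be polynomial in $k$ and $\mu$ together.
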